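\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\To}{\Rightarrow}
\newcommand{\la}{\lambda}
\newcommand{\vep}{\varepsilon}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sA}{\mathbf{A}}
\newcommand{\sB}{\mathbf{B}}
\newcommand{\sC}{\mathbf{C}}
\newcommand{\sH}{\mathbf{H}}
\newcommand{\sK}{\mathbf{K}}
\newcommand{\sS}{\mathbf{S}}
\newcommand{\sW}{\mathbf{W}}
\newcommand{\sY}{\mathbf{Y}}
\newcommand{\sZ}{\mathbf{Z}}
\newcommand{\tok}{\mathsf{tok}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\bx}{\mathsf{box}}
\newcommand{\lam}{\mathsf{lam}}
\newcommand{\app}{\mathsf{app}}
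\newcommand{\pop}{\mathsf{pop}}
\newcommand{\get}{\mathsf{get}}
\newcommand{\open}{\mathsf{open}}
\newcommand{\lock}{\mathit{lock}}

\title{Exact admissibility for higher-order dependency pairs\\ is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Static dependency pairs prove the termination of rewriting with
$\beta$-reduction under an admissibility condition on left-hand sides. The
weakest such condition is that the method be sound for every choice of one
right-hand side per left-hand side. We show that this condition is not
recursively enumerable, already for linear second-order constructor patterns
and, at higher order, for a single left-hand side. The same construction
shows that termination is undecidable for second-order systems of destructors,
which have no dependency pair at all.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
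\section{Introduction}

Let $\cR$ be a set of first-order rewrite rules. Call a symbol {\em defined}
if it heads a left-hand side, and a {\em constructor} otherwise. Each
occurrence of a defined symbol in a right-hand side gives a {\em dependency
pair}, and $\cR$ terminates iff these pairs cannot be arranged in an infinite
chain \cite{AG}. In particular, a system without dependency pairs terminates.

Even this special case fails when rules are combined with $\beta$-reduction on
simply typed $\la$-terms. Given $\lam:(\iota\To\iota)\To\iota$, the rule
$\app\,(\lam\,g)\,x\to g\,x$ calls no defined symbol, yet it encodes the
untyped $\la$-calculus. Blanqui's higher-order dependency pairs \cite{B06} are
therefore restricted to {\em admissible} rules, whose variables must be
accessible in the left-hand side in a sense based on the positivity of types
\cite{B00,B16}. Later versions of this method, now called {\em static}, make
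an assumption of the same kind: plain function passing in \cite{KISB,SKB}, and
accessible function passing in \cite{FK}. (The {\em dynamic} method \cite{KR}
does not, but it also creates pairs for applied variables such as $g\,x$.)
These conditions are decidable and sufficient. For recursive type equations,
Mendler proved that positivity is also necessary for termination \cite{Men}.
One may thus hope for a decidable condition describing exactly the left-hand
sides for which the static method is sound.

We prove that there is none. Call a finite set of left-hand sides {\em safe}
if, whichever right-hand side is given to each of them, the absence of
infinite chains implies termination. Our results are the following.

\begin{itemize}
\item Safety is not recursively enumerable (r.e.), already for linear
second-order constructor patterns, with one left-hand side per defined symbol
and all of them fixed but one. So, every sound effective condition rejects
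infinitely many safe sets (Corollary \ref{cor-safe}).
\item Termination is not r.e.\ for systems with such left-hand sides whose
right-hand sides all have the form $x$ or $g\,x$, with $g$ and $x$ variables.
This remains true if they are read as Higher-order Rewrite Systems (HRSs)
\cite{MN} (Corollary \ref{cor-term}).
\item At higher order, the safety of a single left-hand side is not r.e., nor
is the termination of a single left-linear rule with no function symbol in its
right-hand side (Theorem \ref{thm-one}).
\end{itemize}

Termination is of course undecidable at first order, even for one rule
\cite{Dau}, but there the whole difficulty lies in the chains. Here it lies in
pattern matching. We put the non-terminating term of Mendler behind a pattern
that acts as a lock. Bound variables of the pattern serve as unforgeable
seals, in the spirit of \cite{Mor}, and force anyone opening the lock to solve
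an instance of the word problem of a group, which we express with pairs of
words as Mihailova did \cite{Mih}. When the instance has no solution, we have
to prove termination although the types are not positive. We do so by
comparing two computability interpretations.

We use the setting of \cite{B06}. Terms are simply typed $\la$-terms with
function symbols, taken modulo $\alpha$-conversion. Base types are called
{\em sorts}, and the {\em target} of $T_1\To\ldots\To T_n\To\iota$ is the sort
$\iota$. The {\em head} of $t_0t_1\ldots t_n$, where $t_0$ is not an
application, is $t_0$. In a rule $l\to r$, both sides have the same sort, $l$
is headed by a symbol, and $\FV(r)\subseteq\FV(l)$. Variables will never be
applied in our left-hand sides, so matching is just matching modulo
$\alpha$-conversion, with capture-avoiding substitution. We write $\to$ for
${\to_\beta}\cup{\to_\cR}$, $\equiv$ for the conversion it generates, and SN
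for strongly normalizing wrt $\to$. A {\em reduct} is obtained in zero or more
steps. We say that $\cR$ {\em terminates} if every term is SN.

An {\em interpretation} $I$ maps each sort $\iota$ to a set $I(\iota)$ of
terms of this sort so that:
\begin{enumerate}
\item[(1)] the terms of $I(\iota)$ are SN;
\item[(2)] $I(\iota)$ is closed under reduction;
\item[(3)] a term of sort $\iota$ that is not headed by a constructor is in
$I(\iota)$ if all its one-step reducts are.
\end{enumerate}
We let $I(T\To U)=\{t\mid\forall u\in I(T),\,tu\in I(U)\}$ and call the terms
of $I(T)$ {\em computable}. By the usual arguments of Tait and Girard
\cite{Tait,GLT}, (1) and (2) hold at all types, and:
\begin{enumerate}
\item[(4)] variables are computable;
\item[(5)] $\la x.t$ is computable if $t\{x\mapsto u\}$ is computable for
every computable $u$.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
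\section{Safe left-hand sides}

Since our results are negative, we only need a small class of left-hand sides.

\begin{dfn}[Skeletons]
A {\em pattern} is a variable, an abstraction $\la x.p$ where $x$ has base
type and $p$ is a pattern, or a term $c\,\vec p$ of base type where $c$ is a
constructor and $\vec p$ are patterns. A {\em skeleton} is a finite set $\cL$
of terms $f\vec p$ of base type such that the heads $f$ are pairwise distinct
(they are the defined symbols), $\vec p$ are patterns, and no free variable
occurs twice in $f\vec p$. It is {\em second-order} if every argument type of
its symbols has the form $\iota_1\To\ldots\To\iota_k\To\iota$ with $k\ge0$ and
$\iota_1,\ldots,\iota_k,\iota$ sorts.

A {\em system over $\cL$} consists of one rule $l\to r$ for each $l\in\cL$.
The terms $r$ are arbitrary, and may contain defined symbols and new
constructors. It is a system of {\em destructors} if each $r$ has the form $x$
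or $g\,x$ with $g$ and $x$ variables.
\end{dfn}

A system over a skeleton forms with $\beta$ an orthogonal combinatory
reduction system. Hence $\to$ is confluent \cite{KOR}.

\begin{dfn}[Safety]
Let $l\to r$ be a rule, the bound variables of $r$ being distinct from
$\FV(l)$. Consider an occurrence in $r$ of a term $f u_1\ldots u_j$, with $f$
defined and $j\ge0$, that is not applied to a further argument. It gives the
{\em dependency pair} $(l,\,f u_1\ldots u_j\,\vec x)$, where $\vec x$ are
fresh variables bringing the term to base type.

A {\em call} is a term $f\vec t$ of base type with $f$ defined and $\vec t$
SN. For two calls, we write $f\vec t\leadsto u$ if there are a dependency pair
$(f\vec p,q)$ and a substitution $\theta$ such that
$\vec t\to^*\vec p\,\theta$ and $u=q\theta$. A system is {\em chain-free} if
there is no infinite $\leadsto$-sequence. A skeleton $\cL$ is {\em safe} if
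every chain-free system over $\cL$ terminates.
\end{dfn}

As in \cite{FK}, recursive calls may contain bound variables, and
$\beta$-steps may occur between two pairs. Requiring SN arguments is the usual
minimality condition. Our results also hold without it, since the systems
witnessing unsafety below have no dependency pair.

The next lemma isolates the standard soundness argument for static dependency
pairs \cite{B06,KISB,FK}.

\begin{lem}\label{lem-dp}
Let $\cR$ be a chain-free system over $\cL$. Then $\cR$ terminates if there is
an interpretation such that:
\begin{enumerate}
\item[(a)] every constructor is computable;
\item[(b)] if $f\vec p\in\cL$ and $\vec p\,\sigma$ are computable, then
$x\sigma$ is computable for all $x\in\FV(\vec p)$.
\end{enumerate}
\end{lem}

\begin{proof}
By (1), (4), (5) and (a), it is enough to show that every call $f\vec t$ with
computable arguments is computable. We use induction on $\leadsto$ (H1). We
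show that $f\vec t'$ is computable for all reducts $\vec t'$ of $\vec t$, by
induction on $\vec t'$ ordered by reduction (H2). By (3), we only have to
consider the one-step reducts of $f\vec t'$. Steps in an argument are handled
by (H2). There remains the case where $\vec t'=\vec p\,\sigma$ and the reduct
is $r\sigma$, for a rule $f\vec p\to r$. By (2) and (b), $\sigma$ is
computable on $\FV(\vec p)$.

Let $u$ be a subterm of $r$ that is not applied to a further argument. We show
by induction on $u$ that $u\theta$ is computable for every computable $\theta$
that agrees with $\sigma$ on $\FV(\vec p)$. Write $u=u_0u_1\ldots u_j$ with
$u_0$ the head. The terms $u_1\theta,\ldots,u_j\theta$ are computable by
induction. If $u_0$ is a variable, a constructor or an abstraction, then
$u_0\theta$ is computable by assumption, by (a), or by induction and (5),
respectively. If $u_0$ is defined, then $f\vec t\leadsto(u\theta)\vec v$ for
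all computable $\vec v$ such that $(u\theta)\vec v$ has base type, and this
term is computable by (H1). Taking $u=r$ ends the proof.
\end{proof}

If all the variables of $\cL$ have base type, then (a) and (b) hold when every
sort is interpreted by its SN terms. So, such skeletons are always safe, and
second order is the first at which the question arises.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A locked destructor}

We fix a finitely presented group $\Gamma$ whose word problem is undecidable
\cite{Nov,Boo}. Let $\Sigma$ consist of its generators and their formal
inverses, with the involution $a\mapsto\bar a$. We include all the words
$a\bar a$, $a\in\Sigma$, among the relators. Then a word $w\in\Sigma^*$
represents the unit, written $w=_\Gamma1$, iff it can be turned into the empty
word $\vep$ by inserting and deleting relators. The set
$\{w\mid w=_\Gamma1\}$ is r.e., so its complement is not.

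Let $(u_1^1,u_1^2),\ldots,(u_n^1,u_n^2)$ be the pairs $(\rho,\vep)$ and
$(\vep,\rho)$, where $\rho$ ranges over the relators. We consider two kinds of
{\em moves} on pairs of words:
\[
\mbox{push $i$:}\quad(v^1,v^2)\vdash(u_i^1v^1,u_i^2v^2),
\qquad\qquad
\mbox{pop $a$:}\quad(av^1,av^2)\vdash(v^1,v^2).
\]

\begin{lem}\label{lem-moves}
If $w=_\Gamma1$ then $(w,\vep)\vdash^*(\vep,\vep)$.
\end{lem}

\begin{proof}
A letter can be transferred to the second component and back:
\[
(av,v')\vdash(av,a\bar av')\vdash(v,\bar av')
\vdash(\bar aav,\bar av')\vdash(av,v').
\]
A relator can be inserted or deleted at the front of the first component:
\[
(v,v')\vdash(\rho v,v')\vdash(\rho v,\rho v')\vdash^*(v,v').
\]
To insert or delete a relator elsewhere, we transfer the prefix preceding it,
operate at the front, and transfer the prefix back.
\end{proof}

Figure \ref{fig} associates to each word $w$ a system $\cP_w$ of destructors
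over a second-order skeleton $\cL_w$. There are nine sorts,
$\sW,\sY,\sZ,\sK,\sA,\sH,\sB,\sS,\sC$. Letters are unary constructors and,
for a word $v=a_1\ldots a_k$, we write $v\,t$ for $a_1(\ldots(a_k\,t))$.

\begin{figure}[ht]
\centering
\caption{The system $\cP_w$\label{fig}}\medskip
\fbox{\begin{minipage}{0.93\textwidth}
Constructors ($a\in\Sigma$; $\tok$ has $n$ arguments of type $\sW\To\sW$):
\[
\begin{array}{rcl}
a&:&\sW\To\sW\\
\tok&:&\sZ\To\sW\To(\sW\To\sW)\To\ldots\To(\sW\To\sW)\To\sK\\
\ans&:&\sY\To\sK\To\sW\To\sA\\
\bx&:&(\sZ\To\sW\To\sA)\To(\sZ\To\sW\To\sA)\To(\sS\To\sC)\To\sB\\
\lam_\sH&:&(\sK\To\sA)\To\sH\\
\lam_\sS&:&(\sH\To\sB)\To\sS
\end{array}
\]
Abbreviations, with variables $y:\sY$, $z:\sZ$ and $e:\sW$:
\[
\begin{array}{rcl}
\tau_1&=&\tok\;z\;(w\,e)\;(\la x.u_1^1x)\ldots(\la x.u_n^1x)\\
\tau_2&=&\tok\;z\;e\;(\la x.u_1^2x)\ldots(\la x.u_n^2x)\\
\lock(y,g)&=&\bx\;(\la ze.\,\ans\,y\,\tau_1\,e)\;
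(\la ze.\,\ans\,y\,\tau_2\,e)\;g
\end{array}
\]
Rules ($a\in\Sigma$, $1\le i\le n$), with their sorts:
\[
\begin{array}{rcl@{\qquad}l}
\pop_a\,(a\,x)&\to&x&\sW\\
\get_0\,(\tok\,z\,x\,p_1\ldots p_n)&\to&x&\sW\\
\get_i\,(\tok\,z\,x\,p_1\ldots p_n)\,x'&\to&p_i\,x'&\sW\\
\app_\sH\,(\lam_\sH\,q)\,k&\to&q\,k&\sA\\
\app_\sS\,(\lam_\sS\,m)\,h&\to&m\,h&\sB\\
\open\,(\la y.\,\lock(y,g))\,s&\to&g\,s&\sC
\end{array}
\]
\end{minipage}}
\end{figure}

Only the last rule depends on $w$. The others are admissible in the sense of
\cite{B06}, and accessible function passing \cite{FK} when
$\sS>\sH>\sK$ are put above the remaining sorts. The last rule closes a
negative cycle: a term of sort $\sS$ holds a function into $\sB$, and a term
of sort $\sB$ holds a function $g$ on $\sS$.

To exploit this cycle, a function that receives some $s:\sS$ must get $g$ out
of it. For this, the box produced by $s$ must mention a variable $y$ that is
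bound by the receiver. So $s$ has to fill the first two fields of the box by
calling its argument $h:\sH$ on {\em tokens} of sort $\sK$. In turn, $h$ does
not know $z$, so it can only hand back the token that it is given. It must
also dig $e$ out of this token, with the same code for $\tau_1$ and $\tau_2$.
This is what a sequence of moves does.

\begin{lem}\label{lem-loop}
If $w=_\Gamma1$ then some $\eta$-long term has no normal form in $\cP_w$.
\end{lem}

\begin{proof}
We follow the moves of Lemma \ref{lem-moves} to build a term $M:\sW$ with one
free variable $k:\sK$. We start with $\get_0\,k$. A push $i$ turns the current
term $t$ into $\get_i\,k\,t$, and a pop $a$ turns it into $\pop_a\,t$. By
induction on the number of moves, if the current pair is $(v^1,v^2)$ then
$t\{k\mapsto\tau_j\}\to^*v^je$ for $j=1,2$. Hence
$M\{k\mapsto\tau_j\}\to^*e$. Let $d:\sC\To\sC$ be a variable, and let
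\[
\begin{array}{rcl}
h_y&=&\lam_\sH\,(\la k.\,\ans\,y\,k\,M),\\[1mm]
\delta&=&\la s.\,d\,(\open\,(\la y.\,\app_\sS\,s\,h_y)\,s),\\[1mm]
s_\delta&=&\lam_\sS\,(\la h.\,\bx\,(\la ze.\,\app_\sH\,h\,\tau_1)\,
(\la ze.\,\app_\sH\,h\,\tau_2)\,\delta).
\end{array}
\]
We have $\app_\sH\,h_y\,\tau_j\to^*\ans\,y\,\tau_j\,e$, and thus
$\app_\sS\,s_\delta\,h_y\to^*\lock(y,\delta)$. Since $y\notin\FV(\delta)$, the
term $\Omega=\delta\,s_\delta$ satisfies
\[
\Omega\to^+d\,(\open\,(\la y.\,\lock(y,\delta))\,s_\delta)\to d\,\Omega.
\]
If $N$ were a normal form of $\Omega$, then $d\,N$ would be another one,
against confluence.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Undecidability of safety}

In the next three lemmas, $\cR$ is an {\em arbitrary} system over $\cL_w$. Its
rules may be recursive, and it need not terminate. We first show that, unless
$w=_\Gamma1$, no code extracts $e$ from both tokens.

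\begin{lem}\label{lem-model}
Let $t:\sW$ be a term with $e\notin\FV(t)$, and $k:\sK$ be a variable. If
$t\{k\mapsto\tau_1\}\equiv e$ and $t\{k\mapsto\tau_2\}\equiv e$, then
$w=_\Gamma1$.
\end{lem}

\begin{proof}
We build a model of $\cR$ in pointed cpos, arrow types being interpreted by
the spaces $[D\to D']$ of continuous functions. Let $D_\sW$ be the flat cpo
$\Gamma\cup\{\bot\}$, let $D_\sK=D_\sW\times[D_\sW\to D_\sW]^n$, and let the
domain of every other sort be a singleton. A letter $a$ denotes the left
multiplication by $a$, extended by $\bot\mapsto\bot$. This is an automorphism
of the cpo $D_\sW$. The constructor $\tok$ returns the tuple of its last $n+1$
arguments. The other constructors denote $\bot$.

For each $f\vec p\in\cL_w$, there is a continuous map $\pi_f$ that recovers
the restriction to $\FV(\vec p)$ of any valuation $\xi$ from the values
$\sem{\vec p}_\xi$. Indeed, a free variable of $\vec p$ is one of the
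arguments $\vec p$, or the variable $x$ of $a\,x$, or one of the last $n+1$
arguments of $\tok$, or else its domain is a singleton. We interpret the
defined symbols by the least solution of the continuous equations
\[
\sem{f}(\vec d\,)=\sem{r}_{\pi_f(\vec d\,)}\qquad(f\vec p\to r\in\cR).
\]
The two sides of a rule then have the same value under every valuation. So do
any two convertible terms.

Let $\gamma\in\Gamma$ be represented by $w$. Take two valuations $\xi_1,\xi_2$
that agree except on $e$, with $\xi_1(e)=1$ and $\xi_2(e)=\gamma$. Since
$u_i^j=_\Gamma1$ for all $i$ and $j$,
\[
\sem{\tau_1}_{\xi_1}=(\gamma,\mathrm{id},\ldots,\mathrm{id})
=\sem{\tau_2}_{\xi_2}.
\]
As $e\notin\FV(t)$, it follows that
$1=\sem{t\{k\mapsto\tau_1\}}_{\xi_1}=\sem{t\{k\mapsto\tau_2\}}_{\xi_2}=\gamma$.
\end{proof}

Next, we show that there is no other way of opening the lock.

\begin{lem}\label{lem-lock}
Assume that $w\neq_\Gamma1$. Let $m:\sH\To\sB$ and $h:\sH$ be terms such that
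$m\,h$ is SN, and let $y:\sY$ be a variable with $y\notin\FV(m)$. Then $m\,h$
has no reduct of the form $\lock(y,g)$.
\end{lem}

\begin{proof}
We use the following fact several times.
\begin{quote}
$(*)$ Let $x$ be a variable of base type and $\theta=\{x\mapsto v\}$. Let $t$
be a normal term whose sort is neither $\sW$ nor $\sC$, and which is neither
$x$ nor of the form $\app_\sH\,x\,t'$. If $t\theta\equiv\phi\,\vec u$ with
$\phi$ a variable or a constructor, then $t=\phi\,\vec t$ with
$\vec t\theta\equiv\vec u$.
\end{quote}
Indeed, the head of $t$ is a constructor, a variable other than $x$,
$\app_\sH$ or $\app_\sS$. In the first two cases, reductions from $t\theta$
keep this head and act on the arguments separately, and we conclude by
confluence. In the last two cases, the first argument of $t$ is normal and of
sort $\sH$ or $\sS$, which are the target of no defined symbol. It is thus
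headed by a variable other than $x$, or by a constructor other than $\lam_\sH$
and $\lam_\sS$. Then all the reducts of $t\theta$ have the same head as $t$,
and $t\theta\equiv\phi\,\vec u$ is impossible. This proves $(*)$.

Suppose now that $m\,h\to^*\lock(y,g)$. We choose the bound variables $z$ and
$e$ outside $\FV(m\,h)$.

{\em The term $m$ must call $h$.} Let $x:\sH$ be fresh and
$\theta=\{x\mapsto h\}$. The term $m\,x$ is SN because its instance $m\,h$ is.
Let $N$ be its normal form. Then $y\notin\FV(N)$, and $N\theta$ is a reduct of
$m\,h$, so $N\theta\equiv\lock(y,g)$. By $(*)$, $N=\bx\,N_1N_2N_3$ and, for
$j=1,2$, $N_j\theta$ reduces to the normal term
$\la ze.\,\ans\,y\,\tau_j\,e$. A normal term of arrow type that is not an
abstraction is headed by a variable other than $x$ or by a symbol lacking
arguments, and it keeps this form under $\theta$ and reduction. Hence
$N_j=\la ze.\,b_j$ with $b_j\theta\equiv\ans\,y\,\tau_j\,e$. If $b_j$ were not
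of the form $\app_\sH\,x\,t_j$, two uses of $(*)$ would give
$b_j=\ans\,y\ldots$, whereas $y\notin\FV(N)$. So $b_j=\app_\sH\,x\,t_j$ and
\[
\app_\sH\,h\,(t_j\theta)\equiv\ans\,y\,\tau_j\,e\qquad(j=1,2).
\]

{\em The term $h$ must receive $\tau_1$ and $\tau_2$.} Let $k:\sK$ be fresh
and $\theta_j=\{k\mapsto t_j\theta\}$. The term $\app_\sH\,h\,k$ is SN because
its instance by $\theta_1$ is a subterm of $N\theta$. Let $P$ be its normal
form. Then $z,e\notin\FV(P)$ and $P\theta_j\equiv\ans\,y\,\tau_j\,e$. By
$(*)$, $P=\ans\,P_1P_2P_3$ with
\[
P_2\theta_j\equiv\tau_j\quad\mbox{and}\quad P_3\theta_j\equiv e
\qquad(j=1,2).
\]
If $P_2$ were not $k$, two uses of $(*)$ would give $P_2=\tok\,z\ldots$,
whereas $z\notin\FV(P)$. So $P_2=k$, that is, $t_j\theta\equiv\tau_j$.
Therefore $P_3\{k\mapsto\tau_j\}\equiv e$ for $j=1,2$, and Lemma
\ref{lem-model} gives $w=_\Gamma1$, a contradiction.
\end{proof}

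Lemma \ref{lem-lock} does not say that the rule for $\open$ never applies: a
term can always build a lock under its own binder $\la y$ and open it. So, we
still need the content $g$ of a lock to be computable. Putting this
requirement into the interpretation of $\sB$ would be circular, since $\sB$
occurs negatively, through $\sS$, in the type of $g$. We therefore use two
interpretations.

The first one, $I_0$, puts no requirement on boxes. For
$\iota\in\{\sW,\sY,\sZ,\sA,\sB,\sC\}$, $I_0(\iota)$ is the set of SN terms of
sort $\iota$. Then we define, in this order:
\[
\begin{array}{rcl}
I_0(\sK)&=&\{t\mbox{ SN}\mid t\to^*\tok\,t_1t_2\,\vec p\mbox{ implies }
p_1,\ldots,p_n\in I_0(\sW\To\sW)\},\\[1mm]
I_0(\sH)&=&\{t\mbox{ SN}\mid t\to^*\lam_\sH\,q\mbox{ implies }
q\in I_0(\sK\To\sA)\},\\[1mm]
I_0(\sS)&=&\{t\mbox{ SN}\mid t\to^*\lam_\sS\,m\mbox{ implies }
m\in I_0(\sH\To\sB)\}.
\end{array}
\]
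The second one, $I_1$, constrains the locks that mention one distinguished
variable $y_0:\sY$. It agrees with $I_0$ on all sorts except:
\[
\begin{array}{rcl}
I_1(\sB)&=&\{t\mbox{ SN}\mid t\to^*\lock(y_0,g)\mbox{ implies }
g\in I_0(\sS\To\sC)\},\\[1mm]
I_1(\sS)&=&\{t\mbox{ SN}\mid t\to^*\lam_\sS\,m\mbox{ implies }
m\in I_1(\sH\To\sB)\}.
\end{array}
\]
There is no circularity, as $I_1(\sB)$ refers to $I_0$. Each of these sets
consists of the SN terms whose constructor-headed reducts satisfy some
condition, so (1), (2) and (3) hold.

\begin{lem}\label{lem-agree}
If $w\neq_\Gamma1$ then $I_0(\sS\To\sC)=I_1(\sS\To\sC)$.
\end{lem}

\begin{proof}
From $I_1(\sB)\subseteq I_0(\sB)$ we get $I_1(\sS)\subseteq I_0(\sS)$, and
thus $I_0(\sS\To\sC)\subseteq I_1(\sS\To\sC)$. Conversely, let
$g\in I_1(\sS\To\sC)$ and $s\in I_0(\sS)$. We must show that $g\,s$ is SN.

Let $y_1:\sY$ be fresh and $s'=s\{y_0\mapsto y_1\}$. The interpretation $I_0$
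is invariant under permutations of variables, so $s'\in I_0(\sS)$. Suppose
that $s'\to^*\lam_\sS\,m$ and $h\in I_1(\sH)=I_0(\sH)$. Then
$y_0\notin\FV(m)$ and $m\,h$ is SN. By Lemma \ref{lem-lock}, no reduct of
$m\,h$ has the form $\lock(y_0,g')$, so $m\,h\in I_1(\sB)$. Hence
$s'\in I_1(\sS)$, and $g\,s'$ is SN.

Now, $g\,s=(g\,s')\nu$ with $\nu=\{y_1\mapsto y_0\}$. Identifying two free
variables creates no redex. Indeed, left-hand sides are linear, so matching
only tests the shape of a term, its symbols, and the occurrences of variables
bound within the redex. Thus every step $t\nu\to u$ comes from a step
$t\to t'$ with $t'\nu=u$, and $g\,s$ is SN too.
\end{proof}

\begin{thm}\label{thm-main}
Let $w\in\Sigma^*$.
\begin{itemize}
\item If $w=_\Gamma1$ then $\cP_w$ has a term without normal form, and $\cL_w$
is not safe.
\item If $w\neq_\Gamma1$ then $\cL_w$ is safe, and $\cP_w$ terminates.
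\end{itemize}
\end{thm}

\begin{proof}
The system $\cP_w$ has no dependency pair, so it is chain-free. The first item
thus follows from Lemma \ref{lem-loop} and, for the second one, only safety
remains to be proved. Let $w\neq_\Gamma1$ and let $\cR$ be a chain-free system
over $\cL_w$. We apply Lemma \ref{lem-dp} to $I_1$.

(a) Let $c\,\vec t$ be of base type, with $c$ a constructor and $\vec t$
computable. This term is SN, and its reducts have the form $c\,\vec t'$ with
$\vec t'$ computable. If $c$ is $\tok$, $\lam_\sH$ or $\lam_\sS$, this is what
the definition of $I_1$ requires. If $c$ is $\bx$, we need
$t'_3\in I_0(\sS\To\sC)$, which holds by Lemma \ref{lem-agree}. Nothing more
is required of the other constructors.

(b) There is nothing to prove for the variables that are themselves arguments
of the defined symbol. Variables of sort $\sW$ or $\sZ$ are mapped to subterms
of SN terms, which are computable. The variables $p_i$, $q$ and $m$ are
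covered by the definitions of $I_1(\sK)$, $I_1(\sH)$ and $I_1(\sS)$. Finally,
let $\la y.\,\lock(y,g)$ be computable, where $g$ is a term and
$y\notin\FV(g)$. Applying it to $y_0$ gives $\lock(y_0,g)\in I_1(\sB)$, by (4)
and (2). So $g\in I_0(\sS\To\sC)$, and $g$ is computable by Lemma
\ref{lem-agree}.
\end{proof}

\begin{cor}\label{cor-safe}
The set of safe second-order skeletons is not r.e. Moreover, every r.e.\ set
of safe skeletons omits infinitely many safe skeletons $\cL_w$.
\end{cor}

\begin{proof}
The map $w\mapsto\cL_w$ is computable and injective. If $E$ is an r.e.\ set of
safe skeletons, then $\{w\mid\cL_w\in E\}$ is an r.e.\ subset of
$\{w\mid w\neq_\Gamma1\}$. The latter set is not r.e., so their difference is
infinite.
\end{proof}

\begin{cor}\label{cor-term}
For systems of destructors over second-order skeletons, neither termination
nor the existence of a normal form for every term is r.e. The same holds when
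these systems are read as HRSs.
\end{cor}

\begin{proof}
By Theorem \ref{thm-main}, $\cP_w$ has either property iff $w\neq_\Gamma1$.
The corresponding HRS is obtained by $\eta$-expanding the functional variables
in the left-hand sides. On $\beta$-normal $\eta$-long terms it has the same
redexes as $\cP_w$, and each of its steps is a step of $\cP_w$ followed by
$\beta$-normalization. So it terminates if $w\neq_\Gamma1$. If $w=_\Gamma1$,
consider the $\beta$-normal form of the term $\Omega$ of Lemma \ref{lem-loop}.
It has no normal form in the HRS, since that would be a normal form of
$\Omega$ in $\cP_w$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A single rule}

In \cite{B06}, admissibility is checked rule by rule. We now show that one
left-hand side is already enough for undecidability, if we allow types of
higher order.

In this section, $\sH$, $\sS$ and $\sC$ are no longer sorts but abbreviations:
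\[
\sH=\sK\To\sA,\qquad\sS=\sH\To\sB,\qquad\sC=\sW.
\]
We keep the letters $a_1,\ldots,a_\ell$ of $\Sigma$, the constructors $\tok$,
$\ans$ and $\bx$, and the terms $\tau_j$ and $\lock(y,g)$. There is one
defined symbol $\mathsf f$, with target $\sW$. Let
\[
\begin{array}{rcl}
l_w&=&\mathsf f\;(a_1\,x_1)\ldots(a_\ell\,x_\ell)\;(\tok\,z\,x\,\vec p)\;
(\la y.\,\lock(y,g))\;\kappa,\\[1mm]
r&=&\kappa\;x_1\ldots x_\ell\;x\;\vec p\;g,
\end{array}
\]
where the variable $\kappa$ has the type that gives $r$ the sort $\sW$.

\begin{thm}\label{thm-one}
If $w=_\Gamma1$ then some term has no normal form for the rule $l_w\to r$. If
$w\neq_\Gamma1$ then the skeleton $\{l_w\}$ is safe, and $l_w\to r$
terminates. Hence, the safety of one-element skeletons is not r.e., and
neither is the termination of one left-linear rule with no function symbol in
its right-hand side.
\end{thm}

\begin{proof}
In the previous proofs, we read $\lam_\sH\,t$ and $\lam_\sS\,t$ as $t$, and
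$\app_\sH\,t\,u$ and $\app_\sS\,t\,u$ as $t\,u$.

Assume that $w=_\Gamma1$. The remaining destructors can be simulated by
$\mathsf f$. For $\pop_{a_i}t$, $\get_0\,t$, $\get_i\,t\,t'$ and
$\open\,t\,t'$, take a copy of $l_w$ with fresh free variables, put $t$ in
place of the pattern that the destructor inspects, and replace $\kappa$ by
$\la x_1\ldots x_\ell\,x\,\vec p\,g.\,b$, where $b$ is $x_i$, $x$, $p_i\,t'$
and $g\,t'$ respectively, and the bound variables are not free in $t'$. Each
rule of $\cP_w$ becomes a reduction sequence. So the proof of Lemma
\ref{lem-loop} gives a term $\Omega$ with $\Omega\to^+d\,\Omega$, which has no
normal form. As $l_w\to r$ has no dependency pair, $\{l_w\}$ is not safe.

Assume now that $w\neq_\Gamma1$, and let $\cR$ be any system over $\{l_w\}$.
We go through the four steps of the previous section.

In Lemma \ref{lem-model}, the domain of $g$ is no longer a singleton, so we
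have to change $D_\sB$. We keep the domains of the other sorts. Since $D_\sA$
is a singleton, so is $D_\sH$, and
$D_{\sS\To\sW}\cong[D_\sB\to D_\sW]$. We take for $D_\sB$ a solution of the
domain equation $D\cong[D\to D_\sW]$, which exists by the inverse limit
construction \cite{SP}. We let $\bx$ map its third argument to $D_\sB$ by the
resulting isomorphism $D_{\sS\To\sW}\cong D_\sB$. The value of $g$ is then
recovered continuously from that of $\la y.\,\lock(y,g)$. So
$\pi_{\mathsf f}$ exists, and the rest of the proof is unchanged.

In Lemma \ref{lem-lock}, the fresh variable $x$ now has type $\sK\To\sA$.
Since $\mathsf f$ has target $\sW$, a normal term of any other sort is headed
by a variable or a constructor. Thus $(*)$ holds, for a variable $x$ of any
type, for all normal terms $t$ that are not of sort $\sW$ and not headed by
$x$. For typing reasons, $x:\sK\To\sA$ heads no term of type $\sB$, $\sY$,
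$\sZ\To\sW\To\sA$ or $\sW\To\sA$. So the first part of the proof yields
$b_j=x\,t_j$, and the second part applies to the normal form $P$ of $h\,k$.

The interpretations $I_0$ and $I_1$ are defined as before on the remaining
sorts, while $\sH$ and $\sS$ are interpreted as arrow types. The proof of
Lemma \ref{lem-agree} applies with $m=s'$.

Finally, conditions (a) and (b) are checked as in Theorem \ref{thm-main}, the
new variable $\kappa$ being an argument of $\mathsf f$. So $\cR$ terminates if
it is chain-free.
\end{proof}

Our proofs rely on having one rule per defined symbol. Add to $\cP_w$ the two
rules $\mathsf{or}\,k\,k'\to k$ and $\mathsf{or}\,k\,k'\to k'$ of sort $\sK$.
Then the result is non-terminating for every $w$: in Lemma \ref{lem-loop},
take $M=\get_0\,k$ and replace $\tau_1$ by $\mathsf{or}\,\tau_1\tau_2$ in
$s_\delta$. The known admissibility conditions all tolerate such choice rules.
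We do not know whether the stronger property of being safe in the presence of
choice at every sort is decidable. It is a natural place to look for an
admissibility condition that is both exact and effective.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small

\bibitem{AG} T.~Arts and J.~Giesl. Termination of term rewriting using
dependency pairs. {\em Theoret. Comput. Sci.}, 236:133--178, 2000.

\bibitem{B00} F.~Blanqui. Termination and confluence of higher-order rewrite
systems. In {\em Proc. RTA}, LNCS 1833, 2000.

\bibitem{B06} F.~Blanqui. Higher-order dependency pairs. In {\em Proc.
Workshop on Termination}, 2006. arXiv:1804.08855.

\bibitem{B16} F.~Blanqui. Termination of rewrite relations on $\lambda$-terms
based on Girard's notion of reducibility. {\em Theoret. Comput. Sci.},
611:50--86, 2016.

\bibitem{Boo} W.~W. Boone. The word problem. {\em Ann. of Math.},
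70:207--265, 1959.

\bibitem{Dau} M.~Dauchet. Simulation of Turing machines by a regular rewrite
rule. {\em Theoret. Comput. Sci.}, 103:409--420, 1992.

\bibitem{FK} C.~Fuhs and C.~Kop. A static higher-order dependency pair
framework. In {\em Proc. ESOP}, LNCS 11423, 2019. arXiv:1902.06733.

\bibitem{GLT} J.-Y. Girard, Y.~Lafont and P.~Taylor. {\em Proofs and Types}.
Cambridge University Press, 1989.

\bibitem{KOR} J.~W. Klop, V.~van Oostrom and F.~van Raamsdonk. Combinatory
reduction systems: introduction and survey. {\em Theoret. Comput. Sci.},
121:279--308, 1993.

\bibitem{KR} C.~Kop and F.~van Raamsdonk. Dynamic dependency pairs for
algebraic functional systems. {\em Log. Methods Comput. Sci.}, 8(2), 2012.

\bibitem{KISB} K.~Kusakari, Y.~Isogai, M.~Sakai and F.~Blanqui. Static
dependency pair method based on strong computability for higher-order rewrite
systems. {\em IEICE Trans. Inf. Syst.}, E92-D(10):2007--2015, 2009.

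\bibitem{MN} R.~Mayr and T.~Nipkow. Higher-order rewrite systems and their
confluence. {\em Theoret. Comput. Sci.}, 192:3--29, 1998.

\bibitem{Men} N.~P. Mendler. Recursive types and type constraints in
second-order lambda calculus. In {\em Proc. LICS}, pages 30--36, 1987.

\bibitem{Mih} K.~A. Mihailova. The occurrence problem for direct products of
groups. {\em Dokl. Akad. Nauk SSSR}, 119:1103--1105, 1958.

\bibitem{Mor} J.~H. Morris. Protection in programming languages. {\em Comm.
ACM}, 16(1):15--21, 1973.

\bibitem{Nov} P.~S. Novikov. On the algorithmic unsolvability of the word
problem in group theory. {\em Trudy Mat. Inst. Steklov.}, 44, 1955.

\bibitem{SP} M.~B. Smyth and G.~D. Plotkin. The category-theoretic solution of
recursive domain equations. {\em SIAM J. Comput.}, 11(4):761--783, 1982.

\bibitem{SKB} S.~Suzuki, K.~Kusakari and F.~Blanqui. Argument filterings and
usable rules in higher-order rewrite systems. {\em IPSJ Trans. Programming},
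4(2), 2011. arXiv:1109.4357.

\bibitem{Tait} W.~W. Tait. Intensional interpretations of functionals of
finite type I. {\em J. Symbolic Logic}, 32(2):198--212, 1967.

\end{thebibliography}

\end{document}
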